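# Every acute open convex cone is the completely mixed set of some linear game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a real inner product space of finite dimension $n\ge 2$. For a self-dual cone $K$ in $V$ and a linear transformation $L$ on $V$, let $\Omega_K(L)$ be the set of all $e\in K^\circ$ for which the linear game $(L,e)$ is completely mixed. Gowda proved that $\Omega_K(L)$ is empty or an open convex cone in $K^\circ$. In the present paper, we determine exactly which nonempty sets occur as $K$ and $L$ vary: they are the open convex cones in which any two vectors have a nonnegative inner product. Each of them is obtained from a positive transformation, and also from a **Z**-transformation with negative value. The cone $K$ can be chosen arbitrarily close to any self-dual cone containing the given set. For $n\ge3$, we show that no single $K$ yields all of its open convex subcones, but that one $K$ suffices for any countable family of open convex cones lying in a common strictly acute closed convex cone.

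*MSC:* 91A05, 15B48, 52A20

*Keywords:* Self-dual cone, Completely mixed game, Acute cone, Positive transformation, Z-transformation

## 1. Introduction

This paper sharpens the structure theorem for completely mixed linear games proved by Gowda in [5]. To describe the setting, let $K$ be a self-dual cone in a finite dimensional real inner product space $V$, let $e\in K^\circ$, and let $L$ be a linear transformation on $V$. In the zero-sum game $(L,e)$, introduced by Gowda and Ravindran [7], two players select $x$ and $y$ from
$$\Delta(e):=\{x\in K:\langle x,e\rangle=1\},$$
and the second pays the first $\langle L(x),y\rangle$. The value of the game is
$$v(L,e):=\max_{x\in\Delta(e)}\min_{y\in\Delta(e)}\langle L(x),y\rangle .$$
The game is *completely mixed* if all optimal strategies of both players lie in $K^\circ$. For matrix games, this notion goes back to Kaplansky [10]. Since the cone will vary, we record it in the notation and put
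$$\Omega_K(L):=\{e\in K^\circ:(L,e)\text{ is completely mixed}\}.$$

Theorem 7 of [5] gives formulas for $\Omega_K(L)$ and concludes that this set is empty or an open convex cone in $K^\circ$. More is known for **Z**-transformations. If the value is positive, then $\Omega_K(L)=K^\circ$ [5,7]. If the value is zero, then $\Omega_K(L)$ is $K^\circ$ or empty according as $L$ is space-irreducible or not [6]. For negative value, a $2\times2$ example in [5] shows that a nonempty proper subset of $K^\circ$ can occur. Linear games have also been studied over more general cones [4,11]. To our knowledge, none of these works determines which sets are of the form $\Omega_K(L)$. (The corresponding question for the sets of optimal strategies of a matrix game is classical [2].)

We consider three questions: (i) Which subsets of $V$ are of the form $\Omega_K(L)$? (ii) Does the answer change for positive transformations or **Z**-transformations? (iii) How much can be achieved with a single cone $K$? We assume that $\dim V\ge2$.

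Concerning (i), we turn the conclusion of Gowda's theorem into a characterization. A nonempty set is $\Omega_K(L)$ for some $K$ and $L$ if and only if it is an open convex cone on which the inner product is nonnegative (Theorem 4). Up to a linear isomorphism, therefore, the interior of every proper cone occurs. We prove this in a stronger, local form: every open convex cone inside a given self-dual cone $K_0$ equals $\Omega_K(L)$ for some self-dual $K$ arbitrarily close to $K_0$ (Theorem 3).

Concerning (ii), we show that $L$ can always be taken with $L(K)\subseteq K$, or alternatively to be a **Z**-transformation with negative value. Thus, in contrast with the two cases treated in [5,6,7], a negative value places no additional restriction on the set.

Concerning (iii), we show that when $\dim V\ge 3$ the perturbation of $K_0$ cannot be dispensed with, whatever $K_0$ is (Theorem 5). On the other hand, in these dimensions, one perturbation serves for countably many sets at once, provided they lie in a closed convex cone that meets $\partial K_0$ only at the origin (Theorem 6). Finally, for a typical self-dual cone $K$ in the sense of Baire category, the sets $\Omega_K(L)$ approximate every open convex subcone of $K$ (Theorem 7).

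## 2. Preliminaries

Throughout, $n:=\dim V\ge2$. The interior, closure, and boundary of a set $X$ are $X^\circ$, $\overline X$, and $\partial X$, and its dual is
$$X^*:=\{y:\langle x,y\rangle\ge0\ \ \forall\,x\in X\}.$$
A cone $K$ is *self-dual* if $K=K^*$. We write $L^{-T}$ for $(L^T)^{-1}$, and $x\,y^T$ for the transformation $z\mapsto\langle z,y\rangle x$.

A *proper cone* is a pointed closed convex cone with nonempty interior. An *open convex cone* is a nonempty open convex set that is invariant under positive scalars; it equals the interior of its closure. A set $X$ is *acute* if $X\subseteq X^*$, and *strictly acute* if $\langle x,y\rangle>0$ for all nonzero $x,y\in X$. An acute closed convex cone with nonempty interior is proper.

For closed convex cones, we have $C^{**}=C$ and $(C_1\cap C_2)^*=\overline{C_1^*+C_2^*}$. If $C$ is proper, then so is $C^*$, and $(C^*)^\circ$ consists of the vectors having positive inner product with every nonzero element of $C$.

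With $B$ the closed unit ball, let $d(C_1,C_2)$ be the Hausdorff distance between $C_1\cap B$ and $C_2\cap B$. The closed convex cones form a compact metric space under $d$, and $C\mapsto C^*$ is continuous on it [12]. Hence the self-dual cones also form a compact metric space.

Relative to a self-dual cone $K$, we say that $L$ is *positive* if $L(K)\subseteq K$. It is a **Z**-*transformation* if $\langle L(x),y\rangle\le0$ whenever $x,y\in K$ are orthogonal. If $L$ is positive, then $-L^T$ is a **Z**-transformation.

The game-theoretic facts we need are collected below; see [5, Section 2 and Theorems 5 and 7].

**Theorem 1.** *Let $K$ be self-dual and $L$ be linear.*

1. *The sign of $v(L,e)$ does not depend on $e\in K^\circ$. It is positive if and only if $L(x)\in K^\circ$ for some $x\in K^\circ$.*
2. *$v(-L^T,e)=-v(L,e)$ and $\Omega_K(-L^T)=\Omega_K(L)$.*
3. *If $L$ is invertible and $e,L^{-1}(e),L^{-T}(e)\in K^\circ$, then $e\in\Omega_K(L)$.*
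4. *Suppose $\Omega_K(L)\neq\emptyset$. If the value is zero, then $\Omega_K(L)=K^\circ$. If the value is nonzero and has sign $s\in\{1,-1\}$, then $L$ is invertible and*
$$\Omega_K(L)=K^\circ\cap sL(K^\circ)\cap sL^T(K^\circ).$$

By items 1, 3, and 4, an invertible $L$ has positive value and satisfies
$$\Omega_K(L)=K^\circ\cap L(K^\circ)\cap L^T(K^\circ)\tag{1}$$
whenever the right-hand side is nonempty.

The first assertion of the next lemma is due to Barker and Foran [1]. The proof by orthants, which also gives the second, is the one used by Jensen [9, Section 7] for self-polar polytopes.

**Lemma 1.** *Every acute convex cone $G$ is contained in a self-dual cone $K$. If $G$ is polyhedral, then $K$ can be chosen polyhedral.*

**Proof.** Let $O_1,\dots,O_m$ be the closed orthants of an orthonormal basis. Put $G_0:=G\cup\{0\}$ and
$$G_j:=G_{j-1}+(G_{j-1}^*\cap O_j).$$
As each $O_j$ is acute, induction shows that each $G_j$ is acute, and polyhedral if $G$ is. Any $x\in G_m^*$ lies in some $O_j$, and so $x\in G_{j-1}^*\cap O_j\subseteq G_m$. Thus $G_m=G_m^*$. $\square$

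**Lemma 2.** *Let $K_0$ be self-dual. Let $D_\eta\subseteq K_0$ be closed convex cones which increase as $\eta\downarrow0$ and whose union contains $K_0^\circ$. Given $\varepsilon>0$, for all small $\eta$, every self-dual cone $K\supseteq D_\eta$ satisfies $d(K,K_0)<\varepsilon$.*

**Proof.** The compact sets $D_\eta\cap B$ increase to a dense subset of $K_0\cap B$, and the compact sets $D_\eta^*\cap B$ decrease to $K_0\cap B$. Both families therefore converge to $K_0\cap B$ in the Hausdorff metric. It remains to note that $D_\eta\subseteq K\subseteq D_\eta^*$. $\square$

## 3. A basic construction

Let $C\subseteq D$ be proper cones with $D$ acute. A *frame* for $(C,D)$ is a quadruple $p_1,p_2,q_1,q_2$ of unit vectors in $(D^*)^\circ$ such that

- **(F1)** $\langle p_1,q_1\rangle=\langle p_2,q_2\rangle=0$;
- **(F2)** $\langle p_1,p_2\rangle$, $\langle q_1,q_2\rangle$, $\langle p_1,q_2\rangle$, and $\langle p_2,q_1\rangle$ are positive;
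- **(F3)** $\alpha p_1+\beta p_2\in C^\circ$ for some $\alpha,\beta>0$.

The following result shows that $\Omega_K(L)$ can be forced to equal $C^\circ$ by placing four thin cones in $K$, one near each vector of a frame. The idea is to confine $L(K)$ and $L^T(K)$ to enlargements of $C$ in the directions $p_1$ and $p_2$, respectively. By (F3), these enlargements meet only in $C$.

**Theorem 2.** *Suppose $(C,D)$ has a frame, and let $\delta>0$. Then there exist an invertible $L$ and a convex cone $H$ with the following properties.*

(i) *$D+H$ is acute, and $H$ is generated by unit vectors, each within distance $\delta$ of a vector of the frame. If $C$ is polyhedral, so is $H$.*

(ii) *For every self-dual cone $K\supseteq D+H$,*
$$L(K)\subseteq K,\qquad L(K)\cap L^T(K)=C,\qquad \Omega_K(L)=C^\circ .$$

**Proof.** For $i=1,2$, choose polyhedral proper cones $P_i,Q_i\subseteq D^*$ with $p_i\in P_i^\circ$ and $q_i\in Q_i^\circ$, whose unit vectors are within $\delta$ of $p_i$ and $q_i$, respectively. By (F2), we can take them so narrow that
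$$\langle x,y\rangle\ge0\quad\text{for }x,y\in P_1\cup P_2\cup Q_1\cup Q_2,\tag{2}$$
except possibly when one of $x,y$ is in $P_i$ and the other is in $Q_i$ for the same $i$.

*The transformation.* Let $J$ be a linear transformation that vanishes at $p_2$ and $q_2$ and maps $\{p_2,q_2\}^\perp$ isometrically onto $\{p_1,q_1\}^\perp$. For $r>0$, put
$$L:=r\,p_1p_2^T+J+r^{-1}q_1q_2^T .$$
By (F1), $L$ is invertible and
$$L^{-1}=r^{-1}p_2p_1^T+J^T+r\,q_2q_1^T .$$
Define the closed convex cones
$$E_1:=L(P_2^*),\quad E_2:=L^T(P_1^*),\quad Y_1:=L^{-T}(C),\quad Y_2:=L^{-1}(C).$$

Suppose that $T_r/r\to z\,y^T$ as $r\to\infty$, where $\|z\|=1$, and that $\langle\cdot,y\rangle$ is positive on the nonzero elements of a closed cone $R$. Then, by compactness, the unit vectors of $T_r(R)$ tend uniformly to $z$. Now $\langle\cdot,p_i\rangle$ is positive on $P_i^*\setminus\{0\}$, and $\langle\cdot,q_i\rangle$ is positive on $C\setminus\{0\}$. Hence, as $r\to\infty$,
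$$\text{the unit vectors of }E_i\text{ tend uniformly to }p_i,\text{ and those of }Y_i\text{ to }q_i.\tag{3}$$

We claim that the following hold for all large $r$:

(a) $E_i\subseteq P_i$ and $Y_i\subseteq Q_i$ for $i=1,2$;

(b) $C^*\subseteq E_1^*\cup E_2^*$;

(c) $(C+E_1)\cap\partial P_1\subseteq Y_1^*$.

Item (a) is immediate from (3). Since $P_i\subseteq D^*\subseteq C^*$, it implies that
$$\|c+w\|^2\ge\|c\|^2+\|w\|^2\qquad(c\in C,\ w\in E_i).\tag{4}$$
In particular, $C+E_i$ is closed.

By (F3), there is a $\gamma>0$ such that $\max\{\langle b,p_1\rangle,\langle b,p_2\rangle\}\ge\gamma$ for every unit vector $b\in C^*$. So (b) holds as soon as the unit vectors of $E_i$ are within $\gamma$ of $p_i$ for $i=1,2$.

Suppose (c) fails along a sequence $r_k\to\infty$. Then there are unit vectors $x_k=c_k+w_k\in\partial P_1$ and $y_k\in Y_1$, with $c_k\in C$ and $w_k\in E_1$, such that $\langle x_k,y_k\rangle<0$. By (3) and (4), we may assume that $c_k\to c\in C$, $w_k\to\mu p_1$ with $\mu\ge0$, and $y_k\to q_1$. The unit vector $c+\mu p_1$ lies in $\partial P_1$, whereas $p_1\in P_1^\circ$; so $c\ne0$. But then
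$$0\ge\langle c+\mu p_1,q_1\rangle=\langle c,q_1\rangle>0,$$
a contradiction. This proves the claim, and we now fix such an $r$.

*Proof of* (i). Let
$$X_i:=P_i\cap Y_i^*,\qquad H:=X_1+X_2+Y_1+Y_2 .$$
The four summands lie in $D^*$. Any two of their elements have nonnegative inner product. For $X_i$ against $Y_i$, this is the definition of $X_i$, and in every other case it follows from (a) and (2). Thus $D+H$ is acute. The remaining assertions in (i) follow from (a) and the choice of $P_i$ and $Q_i$.

*Proof of* (ii). Let $K\supseteq D+H$ be self-dual. From $X_2\subseteq K$, we get $K\subseteq X_2^*=\overline{P_2^*+Y_2}$. Similarly, $K\subseteq\overline{P_1^*+Y_1}$. Applying $L$ and $L^T$, and using the closedness of $C+E_i$, we obtain
$$L(K)\subseteq C+E_1,\qquad L^T(K)\subseteq C+E_2 .\tag{5}$$
Let $x\in L(K)\cap L^T(K)$ and $b\in C^*$. By (b), $b\in(C+E_i)^*$ for some $i$, and so $\langle x,b\rangle\ge0$ by (5). Hence $x\in C$. Conversely, $Y_1,Y_2\subseteq K$ gives $C\subseteq L(K)\cap L^T(K)$. Thus $L(K)\cap L^T(K)=C$. As $C\subseteq K$, it follows from (1) that $\Omega_K(L)=C^\circ$.

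Finally, let $x=L(z)$ with $z\in K$; we show that $x\in K$. For every $c\in C$,
$$\langle x,L^{-T}(c)\rangle=\langle z,c\rangle\ge0,$$
so $x\in Y_1^*$. If $x\in P_1$, then $x\in X_1\subseteq K$. Otherwise, use (5) to write $x=c+w$ with $c\in C$ and $w\in E_1\subseteq P_1$. The segment from $w$ to $x$ meets $\partial P_1$ at a point $x'=sc+w$ with $s\in[0,1]$. By (c), $x'\in X_1$. Therefore $x=x'+(1-s)c\in X_1+C\subseteq K$. $\square$

Next, we give a condition under which frames exist.

**Lemma 3.** *Let $n\ge3$, and let $C\subseteq D$ be proper cones with $D$ acute. If there are $a_0,b_0\in D^*$ with $\langle a_0,b_0\rangle<0$ and $a_0+b_0\in C$, then $(C,D)$ has a frame.*

**Proof.** Fix $u\in C^\circ\subseteq(D^*)^\circ$. For $t>0$, the vectors $a_0+tu$ and $b_0+tu$ lie in $(D^*)^\circ$, and their sum lies in $C^\circ$. Their inner product is negative at $t=0$ and positive for large $t$, so it vanishes at some $t>0$. Normalizing, we obtain orthonormal $a,b\in(D^*)^\circ$ and $\alpha,\beta>0$ with $\alpha a+\beta b\in C^\circ$.

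Let $z$ be a unit vector orthogonal to $a$ and $b$. For small $s>0$, put
$$p_1:=a+sz,\quad q_1:=b-sz+s^2a,\quad p_2:=b+sz+s^2a,\quad q_2:=a-sz .$$
These vectors lie in $(D^*)^\circ$, and $\alpha p_1+\beta p_2\in C^\circ$. Moreover, $\langle p_1,q_1\rangle=\langle p_2,q_2\rangle=0$, while
$$\langle p_1,p_2\rangle=\langle q_1,q_2\rangle=2s^2,\quad\langle p_1,q_2\rangle=1-s^2,\quad\langle p_2,q_1\rangle=1-s^2+s^4 .$$
After normalization, they form a frame. $\square$

## 4. The sets that occur as $\Omega_K(L)$

We begin with an example in the plane.

**Example.** Let $K=R^2_+$, and let $C$ be a proper cone with $C\setminus\{0\}\subseteq K^\circ$. Then $C$ is generated by $[1,s]^T$ and $[t,1]^T$ for some $s,t>0$ with $st\ne1$. The matrix
$$L=\begin{bmatrix}t&st\\ st&s\end{bmatrix}$$
is invertible and $L(K)=L^T(K)=C$. By (1), $\Omega_K(L)=C^\circ$.

A self-adjoint invertible positive $L$ always gives $\Omega_K(L)=L(K^\circ)$, so this device produces only linear copies of self-dual cones. For $n\ge 3$, we use Theorem 2 instead.

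**Theorem 3.** *Let $K_0$ be a self-dual cone, $U\subseteq K_0$ be an open convex cone, and $\varepsilon>0$. Then there exist a self-dual cone $K$ with $d(K,K_0)<\varepsilon$ and an invertible transformation $L$ such that*
$$L(K)\subseteq K,\qquad L(K)\cap L^T(K)=\overline U,\qquad\Omega_K(L)=U .$$
*If $K_0$ and $\overline U$ are polyhedral, then $K$ can be chosen polyhedral.*

**Proof.** Let $C:=\overline U$. If $C=K_0$, take $K=K_0$ and $L=I$. So assume that $C\ne K_0$. If $n=2$, then $C$ is a sector of angle less than $\pi/2$. An arbitrarily small rotation of $K_0$ gives a self-dual cone $K$ with $C\setminus\{0\}\subseteq K^\circ$, and the Example applies.

Now let $n\ge3$. We cut a thin cap from $K_0$, without removing any point of $C$, in such a way that Lemma 3 applies. The cap is located by a first-order argument like the one used for maximal angles in [8].

Let $\Pi$ be the metric projection onto $C$. The function $f(x):=\|x-\Pi(x)\|^2$ is positively homogeneous of degree two and differentiable, with gradient $2(x-\Pi(x))$. Let $w$ maximize $f$ over the unit vectors of $K_0$, and put
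$$\lambda:=f(w)>0,\qquad c:=\Pi(w),\qquad b:=c-w,\qquad k:=b+\lambda w .$$
By the usual properties of projections onto cones, $b\in C^*$ and $\langle b,c\rangle=0$. Hence $\langle b,w\rangle=-\|b\|^2=-\lambda$ and $\|c\|^2=1-\lambda$. If $c=0$, then $-w=b\in C^*$. This is impossible, as $w\in K_0\subseteq C^*$ and $C^*$ is pointed. Thus $\lambda<1$, and we have
$$\langle k,w\rangle=0,\qquad\|k\|^2=\lambda-\lambda^2>0 .$$
The function $\lambda\|x\|^2-f(x)$ is nonnegative on $K_0$, vanishes at $w$, and has gradient $2k$ there. Differentiating along $w+ty$, with $y\in K_0$ and $t\ge0$, we get $k\in K_0^*=K_0$.

For $0<\eta<\lambda$, let
$$h:=k-\eta w=b+(\lambda-\eta)w,\qquad D_\eta:=\{x\in K_0:\langle x,h\rangle\ge0\}.$$
As $b,w\in C^*$, we have $h\in C^*$, and so $C\subseteq D_\eta$. The cones $D_\eta$ are acute and increase as $\eta\downarrow0$. Their union contains $K_0^\circ$, because $0\ne k\in K_0$. Fix $\eta$ as in Lemma 2, and let $D:=D_\eta$.

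The vectors $(1-\lambda+\eta)w$ and $h$ lie in $D^*$. Their inner product is $-(1-\lambda+\eta)\eta<0$, and their sum is $w+b=c\in C$. By Lemma 3, $(C,D)$ has a frame. Let $L$ and $H$ be given by Theorem 2, and let $K\supseteq D+H$ be a self-dual cone given by Lemma 1. The three stated relations follow from Theorem 2(ii), and $d(K,K_0)<\varepsilon$ by Lemma 2. If $K_0$ and $C$ are polyhedral, then so are $D+H$ and $K$. $\square$

We can now state the characterization.

**Theorem 4.** *For a subset $U$ of $V$, the following are equivalent:*

(a) *$U=\Omega_K(L)$ for some self-dual cone $K$ and some linear $L$.*

(b) *$U$ is empty or an acute open convex cone.*

(c) *$U=\Omega_K(L)$ for some self-dual cone $K$ and some positive transformation $L$ with positive value.*

(d) *$U=\Omega_K(L)$ for some self-dual cone $K$ and some **Z**-transformation $L$ with negative value.*

*A nonempty $U$ satisfies* (a) *with a polyhedral $K$ if and only if it is the interior of an acute polyhedral cone.*

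**Proof.** (a) $\Rightarrow$ (b): This follows from Theorem 1, item 4, since $K$ is acute.

(b) $\Rightarrow$ (c): Suppose first that $U$ is empty. Take any self-dual $K$ and let $L=u\,u^T$ with $u\in K^\circ$. Then $L$ is positive, has positive value, and is singular. By Theorem 1, item 4, $\Omega_K(L)=\emptyset$. If $U$ is nonempty, Lemma 1 gives a self-dual $K_0\supseteq\overline U$, and we apply Theorem 3. The value is positive by the remark containing (1).

(c) $\Rightarrow$ (d): Replace $L$ by $-L^T$ and use Theorem 1, item 2.

(d) $\Rightarrow$ (a) is trivial.

For the last statement, necessity follows from Theorem 1, item 4. For sufficiency, choose $K_0$ polyhedral in Lemma 1 and apply Theorem 3. $\square$

**Corollary 1.** *For every proper cone $C$ in $V$, there are a self-dual cone $K$ and a positive transformation $L$ such that $\Omega_K(L)$ is linearly isomorphic to $C^\circ$.*

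**Proof.** A basis of $V$ chosen from $C^*$ defines a simplicial cone containing $C$. Map this simplicial cone linearly onto an orthant. The image of $C$ is acute, and Theorem 4 applies. $\square$

## 5. Games on a single cone

In Theorem 3, the cone $K$ depends on $U$. We first show that this cannot be avoided when $n\ge 3$.

**Theorem 5.** *Let $n\ge3$, let $K$ be self-dual, and let $D\subseteq K$ be a proper cone. Then $D$ contains a polyhedral proper cone $C$ with $n^2+1$ extreme rays such that $C^\circ\ne\Omega_K(L)$ for every $L$.*

**Proof.** Put $N:=n^2+1$ and fix $u\in D^\circ$. Since $\dim u^\perp\ge2$, we can choose distinct $h_1,\dots,h_N\in u^\perp$ of equal norm such that $u+h_j\in D^\circ$ for all $j$ and $0$ is interior (in $u^\perp$) to their convex hull. For $t\in R^N$ near $(1,\dots,1)$, let $C_t$ be the cone generated by the vectors $u+h_j/t_j$. These vectors span distinct extreme rays, $u\in C_t^\circ$, and $C_t\setminus\{0\}\subseteq D^\circ$. Consequently,
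$$t_j=\min\{s:su+h_j\in C_t\}.$$

For $h\in V$ and $x\in K^\circ$, let
$$\mu(h,x):=\min\{s:sx+h\in K\}=\max_{y\in K,\ \|y\|=1}\frac{-\langle h,y\rangle}{\langle x,y\rangle}.$$
The second expression shows that $\mu$ is locally Lipschitz on $V\times K^\circ$.

Suppose that $C_t^\circ=\Omega_K(L)$. As $C_t\neq K$, Theorem 1, item 4 gives
$$C_t=\{x:\ x,\ M(x),\ M^T(x)\in K\},$$
where $M=\pm L^{-1}$ and $M(u),M^T(u)\in K^\circ$. Therefore, for every $j$,
$$t_j=\max\{\mu(h_j,u),\ \mu(M(h_j),M(u)),\ \mu(M^T(h_j),M^T(u))\}.$$
The right-hand sides define a locally Lipschitz map from the open set $\{M:M(u),M^T(u)\in K^\circ\}$, of dimension $n^2$, into $R^{n^2+1}$. The image of this map has measure zero. Any $t$ near $(1,\dots,1)$ outside the image gives the required cone. $\square$

For countable families, the situation is different. We need a smooth version of Lemma 1. It amounts to the known fact that maximal sets of a given diameter on a sphere have constant width [3], followed by passage to a parallel body. We include a proof.

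**Lemma 4.** *Let $D$ be a strictly acute proper cone. Then there is a self-dual cone $K_1$ with $D\setminus\{0\}\subseteq K_1^\circ$ such that each unit vector in $\partial K_1$ is orthogonal to exactly one unit vector in $K_1$.*

**Proof.** Give the unit sphere $S$ the angular metric $\angle$. Let $\omega\in(0,\pi/2)$ be the diameter of $D\cap S$, and put $\theta:=(\pi/2-\omega)/2$. By Zorn's lemma, $D\cap S$ lies in a set $T\subseteq S$ that is maximal among sets of diameter at most $\omega$. By maximality,
$$T=\{x\in S:\langle x,s\rangle\ge\cos\omega\ \ \forall\,s\in T\}.\tag{6}$$
Let $K_1$ consist of the nonnegative multiples of the unit vectors within angle $\theta$ of $T$. Then $K_1$ is acute and $D\setminus\{0\}\subseteq K_1^\circ$.

To prove that $K_1^*\subseteq K_1$, let $x\in K_1^*\cap S$. Since $K_1$ contains the cap of radius $\theta$ about each point of $T$,
$$\angle(x,s)\le\pi/2-\theta=\omega+\theta\qquad(s\in T).\tag{7}$$
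We may assume that $x\notin T$. Let $t$ be a point of $T$ nearest to $x$, and write $x=(\cos\rho)\,t+(\sin\rho)\,\nu$, where $0<\rho<\pi/2$ and $\nu\in S\cap t^\perp$. Consider the compact set
$$A:=\{u\in S\cap t^\perp:(\cos\omega)\,t+(\sin\omega)\,u\in T\}.$$

We claim that $0$ is in the convex hull of $A\cup\{\nu\}$. If not, some unit vector $h\in t^\perp$ has positive inner product with every element of $A\cup\{\nu\}$. By compactness, there is then a $\gamma>0$ such that each $s\in T$ satisfies $\langle h,s\rangle\ge\gamma$ or $\langle t,s\rangle\ge\cos\omega+\gamma$. For small $\phi>0$, the point $(\cos\phi)\,t+(\sin\phi)\,h$ thus belongs to $T$ by (6). It is closer to $x$ than $t$ is, a contradiction.

So $\lambda_0\nu+\sum_{i\ge1}\lambda_iu_i=0$ for finitely many $u_i\in A$ and nonnegative coefficients with sum one. Taking norms, we see that $\Lambda:=\sum_{i\ge1}\lambda_i\ge\lambda_0$; in particular, $\Lambda>0$. For $s\in T$, (6) gives
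$$(\sin\omega)\langle s,u_i\rangle\ge(\cos\omega)(1-\langle s,t\rangle),$$
and therefore
$$-\lambda_0(\sin\omega)\langle s,\nu\rangle\ge\Lambda(\cos\omega)(1-\langle s,t\rangle).$$
Taking $s\ne t$ shows that $\lambda_0>0$. Dividing by $\lambda_0$ and using $\Lambda\ge\lambda_0$, we find from (6) that $t':=(\cos\omega)\,t-(\sin\omega)\,\nu$ lies in $T$. As $\angle(x,t')=\rho+\omega$, (7) yields $\rho\le\theta$. Hence $x\in K_1$, and $K_1$ is self-dual.

Finally, a unit vector $x\in\partial K_1$ lies on a circular cone of half-angle $\theta$ contained in $K_1$. So $K_1$ has exactly one inner unit normal at $x$. By self-duality, the inner normals at $x$ are the vectors of $K_1$ orthogonal to $x$. $\square$

**Theorem 6.** *Let $n\ge3$, let $K_0$ be self-dual, and let $\varepsilon>0$. Suppose $U_1,U_2,\dots$ are open convex cones contained in a closed convex cone $D_0$ with $D_0\setminus\{0\}\subseteq K_0^\circ$. Then there are a single self-dual cone $K$ with $d(K,K_0)<\varepsilon$ and invertible transformations $L_1,L_2,\dots$ such that*
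$$L_j(K)\subseteq K\quad\text{and}\quad\Omega_K(L_j)=U_j\qquad\text{for all }j.$$

**Proof.** Fix $u_0\in K_0^\circ$. The closed convex cones
$$D_\eta:=\{x:x-\eta\|x\|u_0\in K_0\}$$
are strictly acute and satisfy the hypotheses of Lemma 2. Fix $\eta$ so small that the conclusion of that lemma holds and $D:=D_\eta$ contains $D_0$. Let $K_1$ be given by Lemma 4, and let $\Sigma$ be the set of unit vectors in $\partial K_1$. Then $\Sigma\subseteq(D^*)^\circ$. As $n\ge3$, $\Sigma$ has no isolated points.

For $x\in\Sigma$, let $\sigma(x)$ be the unit vector in $K_1$ orthogonal to $x$. By uniqueness and compactness, $\sigma$ is a continuous involution of $\Sigma$, and
$$\langle x,y\rangle>0\qquad\text{for }x,y\in\Sigma\text{ with }y\ne\sigma(x).\tag{8}$$
For $u\in K_1^\circ$ and $x\in\Sigma$, let $\tau(u,x)$ be the unique $y\in\Sigma$ such that $u$ is a positive combination of $x$ and $y$. The map $\tau$ is continuous, and each $\tau(u,\cdot)$ is an involution of $\Sigma$.

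Call a closed set $F\subseteq\Sigma$ *admissible* if $\sigma(F)=F$ and every unit vector of $D$ is a positive combination of two points of $\Sigma\setminus F$. The empty set is admissible.

*Claim.* If $F$ is admissible and $A=\sigma(A)$ is a finite subset of $\Sigma$, then some admissible $F'\supseteq F$ contains $A$ in its interior relative to $\Sigma$.

To see this, let $N_\rho$ be the closed $\rho$-neighborhood of $A$ in $\Sigma$, and put $F^\rho:=F\cup N_\rho\cup\sigma(N_\rho)$. These closed sets decrease to $F\cup A$ as $\rho\downarrow0$. Given a unit vector $u\in D$, the set of $x$ with $x,\tau(u,x)\notin F$ is nonempty and open in $\Sigma$, hence infinite. It therefore contains an $x$ with $x,\tau(u,x)\notin F\cup A$. Then $x,\tau(u',x)\notin F^\rho$ for all $u'$ near $u$ and all small $\rho$. Since the unit vectors of $D$ form a compact set, $F^\rho$ is admissible for small $\rho$. This proves the claim.

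We now choose frames inductively, starting with $F_0:=\emptyset$. Given an admissible $F_{j-1}$, there are $p_1,p_2\in\Sigma\setminus F_{j-1}$ having a positive combination in $U_j$. As $U_j$ is open, we can move $p_2$ slightly to ensure that $p_2\ne\sigma(p_1)$. Also $p_2\ne p_1$, since $U_j\subseteq K_1^\circ$. Put $q_i:=\sigma(p_i)$. By (8), $p_1,p_2,q_1,q_2$ is a frame for $(\overline{U_j},D)$. Let $A_j$ be the set of these four vectors; it is $\sigma$-invariant and disjoint from $F_{j-1}$. By the claim, choose an admissible $F_j\supseteq F_{j-1}$ containing $A_j$ in its interior.

The sets $A_k$ with $k<j$ lie in $F_{j-1}$, and those with $k>j$ lie outside $F_j$. Hence $A_j=\sigma(A_j)$ is disjoint from the closure of $\bigcup_{k\ne j}A_k$. By (8) and compactness, there is a $\delta_j>0$ such that
$$\langle x,y\rangle\ge2\delta_j\qquad(x\in A_j,\ y\in A_k,\ k\ne j).$$
Apply Theorem 2 to the $j$th frame with $\delta=\delta_j$, obtaining $L_j$ and $H_j$. For $j\ne k$, the inner product of any of the unit generators of $H_j$ in Theorem 2(i) with any of those of $H_k$ is at least
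$$2\max\{\delta_j,\delta_k\}-\delta_j-\delta_k\ge0 .$$
Thus the convex cone generated by $D$ and all the $H_j$ is acute. By Lemma 1, it lies in a self-dual cone $K$. The conclusion follows from Theorem 2(ii) and Lemma 2. $\square$

**Remarks.** By Lemma 4, any strictly acute proper cone can serve as $D_0$ for a suitable $K_0$. As in the proof of Corollary 1, every proper cone has an invertible linear image inside such a $D_0$. So for $n\ge3$, there is one self-dual cone $K$ in $R^n$ for which the sets $\Omega_K(L)$ include a linear copy of the interior of every rational polyhedral proper cone. By Theorem 5, the countable family in Theorem 6 cannot be replaced by the family of all open convex cones in $D_0$.

Our last result shows that, up to approximation, most self-dual cones need no perturbation.

**Theorem 7.** *The space of self-dual cones in $V$ contains a dense $G_\delta$ set whose members $K$ have the following property. For every open convex cone $U\subseteq K$ and every $\varepsilon>0$, there is an $L$ such that $\Omega_K(L)\neq\emptyset$ and $d\big(\overline{\Omega_K(L)},\overline U\big)<\varepsilon$.*

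**Proof.** Let $C_1,C_2,\dots$ list the proper cones generated by finitely many vectors with rational coordinates in a fixed basis. For invertible $L$, write
$$\Gamma(K,L):=K\cap L(K)\cap L^T(K).$$
Let $\mathcal G_{jm}$ be the set of self-dual $K$ such that either $C_j\not\subseteq K$, or there is an invertible $L$ with $\Gamma(K,L)^\circ\ne\emptyset$ and $d(\Gamma(K,L),C_j)<1/m$. By Theorem 3, $\mathcal G_{jm}$ is dense.

It is also open. The first alternative is clearly an open condition. For the second, let $K_i\to K$. Every point of $K^\circ$ lies in $K_i^\circ$ for large $i$, so every point of $\Gamma(K,L)^\circ$ lies in $\Gamma(K_i,L)^\circ$ for large $i$. Conversely, limits of points of the cones $\Gamma(K_i,L)$ lie in $\Gamma(K,L)$. As $\Gamma(K,L)^\circ$ is dense in $\Gamma(K,L)$, we get $\Gamma(K_i,L)\to\Gamma(K,L)$.

By Baire's theorem, $\bigcap_{j,m}\mathcal G_{jm}$ is a dense $G_\delta$ set. Let $K$ belong to it. Given $U$ and $\varepsilon$, choose $C_j\subseteq\overline U$ with $d(C_j,\overline U)<\varepsilon/2$, and choose $m>2/\varepsilon$. Since $C_j\subseteq K$, the second alternative provides an $L$. By (1), $\Omega_K(L)=\Gamma(K,L)^\circ$, and the result follows. $\square$
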